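# Two-Layer Score Matching with Langevin Sampling Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest score-based generative model fits one score network and runs Langevin Monte Carlo with it. Known guarantees bound its sampling error by its score error, which gives a rate polynomially slower than the optimal rate of density estimation. We show that this loss is avoidable. In every fixed dimension $d$ and for every smoothness $\alpha\ge2$, a two-layer network trained by a convex score matching program generates samples with total variation error $n^{-\alpha/(2\alpha+d)}$, up to logarithms. This rate is minimax optimal, although no estimator of the score has worst-case error below order $n^{-(\alpha-1)/(2\alpha+d)}$. ReLU with ordinary weight decay covers $\alpha\le(d+5)/2$ as well as Barron scores, and powers of ReLU cover larger $\alpha$. For Lipschitz scores, the sampling rate is the square of the optimal score rate. The result needs no annealing and no lower bound on the density. If the chain starts at a training point, it needs no isoperimetric inequality either. The gain comes from the optimality condition of the convex program, which makes the score error nearly orthogonal to the vector fields that affect the sampler.

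## 1 Introduction

A score-based generative model learns the score $s=\nabla\log p$ of an unknown density from samples $x_1,\dots,x_n\in\mathbb R^d$. In its most basic form, it fits a network $\hat s$ by score matching [12] and then iterates

$$x^{t}=x^{t-1}+\eta\,\hat s(x^{t-1})+\sqrt{2\eta}\,z^t,\qquad z^t\sim\mathcal N(0,I).\tag{1}$$

Zhang and Pilanci [29] showed that, for two-layer networks, the fitting step is a convex program. They solved it for univariate data with weight decay close to $n$. There the learned score is Gaussian on the data range, whatever $p$ is. Their analysis leaves open what is sampled when the weight decay is small enough for the network to learn $p$.

The usual approach bounds the sampling error by the $L^2$ error of the score. If $p$ has $\alpha$ derivatives, the score has $\alpha-1$, and this approach cannot go below $n^{-(\alpha-1)/(2\alpha+d)}$. Diffusion models, which learn scores at many noise levels, reach the optimal rate $n^{-\alpha/(2\alpha+d)}$ [22]. Kwon et al. [15, Section 6] present this gap as a benefit of diffusion models over plain score matching. We therefore ask:

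> **Does Langevin sampling with a single trained two-layer network learn the data distribution at the optimal rate, or only at the rate at which the network learns the score?**

We prove that it learns at the optimal rate. Weight decay sets a length scale $h$. If the network has score error $\varepsilon$, its samples have error $h\varepsilon+\varepsilon^2$, up to logarithms. The statement covers the discrete algorithm (1) and approximate minimizers of the training loss. It also applies to a finite convex program whose size is polynomial in $n$.

## 2 Background

Guarantees for Langevin sampling with an $L^2$-accurate score appear in [4, 16], and the benefit of starting from the data is studied in [14]. Wibisono, Wu and Yang [27] showed that Lipschitz scores can be estimated with $L^2$ error $n^{-1/(d+4)}$, up to logarithms, and no faster. The optimal total variation rates in [22, 30, 7, 15] all use a family of noise levels.

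For shallow ReLU networks, the closest end-to-end result is due to Liu, Yang and Zhu [18]. They train at many noise levels, assume about $(d+5)/2$ derivatives of the density, and obtain the rate $n^{-(d+3)/(4d+6)}$. At that smoothness, and with a Lipschitz score, we obtain the faster rate $n^{-(d+5)/(4d+10)}$ from one network and show that it is optimal. To our knowledge, ours is the first minimax optimal density estimation guarantee for unannealed Langevin sampling with a trained network. Appendix A gives further comparisons and the sources of our techniques.

Section 3 treats score matching, Section 4 treats denoising score matching, and Section 5 concludes.

**Notation.** We write $P$ for the data law, $P_n$ for the empirical measure, and $\mu F=\int F\,d\mu$. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, with a subscript $n$ for $L^2(P_n)$. The norms $\|\cdot\|_q$ and $\|\cdot\|_{H^m}$ refer to Lebesgue measure. The centered closed ball of radius $\rho$ is $B_\rho$. Constants $c,C$ depend only on $d$ and on the parameters $L,k,\alpha$ below, and $n$ exceeds such a constant. **We write $a\lesssim b$ for $a\le C(\log n)^C\,b$.**

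## 3 Score Matching

### 3.1 Score Matching Problem and Neural Network Architectures

The data are independent samples from a density satisfying the following condition, with $L\ge1$.

**Assumption 3.1.** The density $p$ is positive and $C^1$ on $\mathbb R^d$, its score $s$ is $L$-Lipschitz, and $\mathbb E\,e^{|X|/L}\le2$ for $X\sim P$.

Finite Gaussian mixtures with a common covariance are examples. Fix an integer $k\ge1$ and let $\sigma(t)=t_+^k$. We consider networks

$$f(x)=q(x)+\sum_{j=1}^m a_j\,\sigma(w_j\cdot x-b_j),\qquad a_j,w_j\in\mathbb R^d,\quad b_j\in\mathbb R,$$

where $q$ is a polynomial map of degree at most $k$. The training loss is

$$\sum_{i=1}^n\Big(\operatorname{div}f(x_i)+\tfrac12|f(x_i)|^2\Big)+\frac\beta2\sum_{j=1}^m\big(|a_j|^2+|w_j|^{2k}\big).\tag{2}$$

The main case is $k=1$. Then $q$ consists of the skip connection and the output bias, and (2) is exactly the ReLU objective of [29]. As there, derivatives are computed neuron by neuron, and the derivative of ReLU is $\mathbf 1\{t\ge0\}$.

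### 3.2 Convex Programs

By the usual rescaling of neurons [25], minimizing (2) is equivalent to minimizing

$$J(f)=P_n\big(\operatorname{div}f+\tfrac12|f|^2\big)+\lambda N(f),\qquad N(f)=\sum_j|a_j|,\quad\lambda=\beta/n,\tag{3}$$

over networks with $|w_j|=1$. We use this normalization from now on.

We allow the pairs $(w_j,b_j)$ to be restricted to a deterministic *dictionary* $\mathcal D\subseteq S^{d-1}\times\mathbb R$. We require only that every point of $S^{d-1}\times[-n,n]$ be within $n^{-3}$ of $\mathcal D$. Two choices are of interest.

* **All neurons.** With $\mathcal D=S^{d-1}\times\mathbb R$ we recover the original problem. Width $nd+1$ already gives the infimum over all widths. Indeed, the neurons enter $J$ only through their total output at the data and their total contribution to $P_n\operatorname{div}f+\lambda N(f)$, so Carathéodory's theorem for cones in $\mathbb R^{nd+1}$ applies.
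* **A finite grid.** With $|\mathcal D|=O(n^{3d+1})$, problem (3) is a group lasso with a linear term, in the variables $q$ and $(a_\theta)_{\theta\in\mathcal D}$. For fixed $d$, this is a second-order cone program of polynomial size.

Call a network $\hat s$ over $\mathcal D$ *$\tau$-optimal* if $J(\hat s)\le\inf J+\tau$, where the infimum is over networks over $\mathcal D$ of any width.

**Lemma 3.2.** *If $\hat s$ is $\tau$-optimal, then every network $g$ over $\mathcal D$ satisfies*

$$|P_n(\hat s\cdot g+\operatorname{div}g)|\le\lambda N(g)+\sqrt{2\tau}\,\|g\|_n.\tag{4}$$

*Proof.* For every real $t$,

$$-\tau\le J(\hat s+tg)-J(\hat s)\le t\,P_n(\hat s\cdot g+\operatorname{div}g)+\tfrac{t^2}2\|g\|_n^2+\lambda|t|N(g).$$

Minimize the right side over $t$. ∎

For $d=k=1$, $\tau=0$ and a single neuron $g$, this is the dual constraint derived in [29].

### 3.3 Score Prediction and Convergence Result

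We run (1) for $T/\eta$ steps, where $T=(\log n)^2$, $\eta\le n^{-2}$ and $T/\eta$ is an integer. We consider two initializations.

* **(a)** The point $x^0$ is a uniformly chosen training point. No further assumption is made.
* **(b)** The point $x^0$ is uniform on $B_1$, and $p$ satisfies the Poincaré inequality $\operatorname{Var}_P(F)\le L\|\nabla F\|^2$.

Let $\hat\nu$ be the law of the last iterate given the training data. The network $\hat s$ is any measurably chosen $\tau$-optimal network, and is arbitrary if none exists.

**Theorem 3.3.** *There is $\kappa=\kappa(d,L,k)$ for which the following holds under Assumption 3.1. Let $0<h\le1$, $\tau=(nh^d)^{-1}$ and $\beta\ge\sqrt n\,h^{k-1/2}(\log n)^\kappa$. Define*

$$\varepsilon^2=\frac1{nh^{d+2}}+\inf_{f\text{ over }\mathcal D}\Big\{\|f-s\|^2+\lambda N(f)\Big\},$$

*and suppose that $\varepsilon^2\le h^{2k-1}$.*

1. *With probability at least $1-1/n$, the training loss is bounded below and every $\tau$-optimal network satisfies $\|\hat s-s\|\lesssim\varepsilon$.*
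2. *Under either initialization,*

$$\mathbb E\,\mathrm{TV}(\hat\nu,P)\lesssim h\varepsilon+\varepsilon^2+\lambda h^{-(d+2k-1)/2}.\tag{5}$$

*Proof.* See Appendices C.1–C.3. ∎

At the smallest permitted $\beta$, the last term in (5) is $\lesssim(nh^d)^{-1/2}\le h\varepsilon$. The bound is then $h\varepsilon+\varepsilon^2$. Since $\tau\ge1/n$, it is enough to minimize (2) to additive accuracy $1$.

Score accuracy alone cannot give (5). For a standard Gaussian, adding a constant vector of length $\varepsilon$ to $s$ moves the sampled law by order $\varepsilon$. The proof uses the fact that $\hat s$ was trained. To first order, the effect of $e=\hat s-s$ on a bounded test function is $\langle e,\nabla u\rangle$, where $u$ has a locally bounded Laplacian. The part of $\nabla u$ at scales below $h$ has size $h$. The remaining part is essentially a network of controlled norm, so (4) makes it nearly orthogonal to $e$.

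We now apply the theorem to two families of densities satisfying Assumption 3.1.

* The **Hölder class** $\mathcal P_\alpha(L)$, for $\alpha\ge2$, requires the Hölder norm of $s$ of order $\alpha-1$ on $B_\rho$ to be at most $L\rho^L$ for all $\rho\ge1$. Order $1$ means Lipschitz, so $\alpha=2$ adds nothing to Assumption 3.1, up to the value of $L$.
* The **Barron class** $\mathcal B(L)$ requires $s$ to be, on each $B_\rho$ with $\rho\ge1$, a uniform limit of ReLU networks with $N(f)\le L\rho^L$.

**Theorem 3.4.** *Let $\alpha\ge2$, and choose $k$ with $k+1\le\alpha\le k+(d+3)/2$. Take $h=n^{-1/(2\alpha+d)}$, $\beta=\sqrt n\,h^{k-1/2}(\log n)^\kappa$ and $\tau=(nh^d)^{-1}$. Uniformly over $p\in\mathcal P_\alpha(L)$, and under either initialization,*

$$\mathbb E\,\mathrm{TV}(\hat\nu,P)\lesssim n^{-\frac{\alpha}{2\alpha+d}},\qquad\text{and}\qquad\|\hat s-s\|\lesssim n^{-\frac{\alpha-1}{2\alpha+d}}\ \text{ with probability at least }1-\tfrac1n.$$

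*The same bounds hold over $\mathcal B(L)$, with $k=1$ and $\alpha=(d+5)/2$.*

*Both exponents are optimal. Let $L\ge L_0(d,\alpha)$. In either class, every estimator of $P$ has total variation error at least $cn^{-\alpha/(2\alpha+d)}$ with probability at least $c$, for some $p$ in the class. Likewise, every estimator of $s$ has error at least $cn^{-(\alpha-1)/(2\alpha+d)}$ with probability at least $c$, for some $p$ in the class.*

*Proof.* See Appendix C.4. ∎

For ReLU networks, the theorem gives the following rates, with logarithms omitted.

| Score | Weight decay $\beta$ | Score error | Sampling error |
|---|---|---|---|
| Lipschitz | $n^{(d+3)/(2d+8)}$ | $n^{-1/(d+4)}$ | $n^{-2/(d+4)}$ |
| Barron | $n^{(d+2)/(2d+5)}$ | $n^{-(d+3)/(4d+10)}$ | $n^{-(d+5)/(4d+10)}$ |
| Barron, $d=1$ | $n^{3/7}$ | $n^{-2/7}$ | $n^{-3/7}$ |

## 4 Denoising Score Matching

Denoising score matching [26] avoids the divergence term. As in [29], we use one noise level and one noise draw per data point. Put $y_i=x_i+h\xi_i$, with independent $\xi_i\sim\mathcal N(0,I)$, and replace (3) by

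$$J(f)=\frac1{2n}\sum_{i=1}^n\Big|f(y_i)+\frac{\xi_i}h\Big|^2+\lambda N(f).\tag{6}$$

On a finite dictionary, this is an ordinary group lasso. In initialization (a), the chain now starts at a uniformly chosen $y_i$. The law $\hat\nu$ is conditional on all the pairs $(x_i,\xi_i)$.

**Theorem 4.1.** *Let $d\ge2$ and $k=1$, and let Assumption 3.1 hold. Take $h=n^{-1/(d+4)}$, $\tau=(nh^d)^{-1}$ and $\beta=\sqrt{nh}\,(\log n)^\kappa$, with $\kappa=\kappa(d,L)$ large enough. If $\hat s$ is $\tau$-optimal for (6), then under either initialization*

$$\mathbb E\,\mathrm{TV}(\hat\nu,P)\lesssim n^{-2/(d+4)}.$$

*Proof.* See Appendix D. ∎

By Theorem 3.4, this rate is minimax optimal up to logarithms.

## 5 Conclusion and Future Work

One convex program followed by plain Langevin Monte Carlo attains the minimax rates of density estimation. The optimality condition of the program makes the samples polynomially more accurate than the worst-case score error.

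Our results are for fixed dimension, and both the constants and the powers of $\log n$ depend on $d$. They concern near-global minimizers, and we do not analyze gradient descent on (2). For $\alpha<2$, the score need not be Lipschitz and the term $\varepsilon^2$ would dominate (5). We do not know whether the procedure remains optimal in that range.

# Appendix

## A More on Prior Work

Several recent papers show that the $L^2$ score error can misrepresent sampling quality. Khelifa et al. [13] remove its solenoidal part from the Girsanov bound. Giapitzakis et al. [9] analyze reverse diffusion by methods that go beyond path-space bounds. Baliga [2] separates the sample complexities of a law and of its score in high dimension, using different estimators for the two tasks. In our setting, the same trained network both estimates the score and drives the sampler. Our gain is also present for $d=1$, where every vector field is a gradient. The negative results of [6] concern arbitrary $L^2$-accurate scores in high dimension and do not conflict with ours.

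Using an optimality condition to obtain a faster rate in a weaker norm is the idea of the Aubin–Nitsche argument [21]. It has statistical counterparts in [3, 20]. Minimax regression with weight-decay ReLU networks is studied in [24]. Our proof must also control the derivative of the network in the loss, and pass from a weak norm to the law of the sampler.

Lemma B.1 combines Maurey's sampling method with a decomposition into levels, in the spirit of restricted isometry proofs such as [11]. Lemma B.4 is the Radon transform argument of [23, 19], followed by a discretization. We include both proofs for completeness.

## B Technical Lemmas

We work under the hypotheses of Theorem 3.3 and put

$$\varepsilon_0=(nh^{d+2})^{-1/2},\qquad\lambda_0=n^{-1/2}h^{k-1/2}.$$

Then $\tau=(h\varepsilon_0)^2$, and

$$n^{-1/2}\le h\varepsilon_0\le\varepsilon_0\le\varepsilon\le\sqrt n\,\lambda_0\le1,\qquad nh^{d+2k+1}\ge1.\tag{7}$$

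**The density.** Since $Ps=0$, we have $|s(x)|\le C(1+|x|)$. Integrating $p(x+z)\ge p(x)e^{s(x)\cdot z-L|z|^2/2}$ over $z$ gives $p\le C$. Also $P(B_{2L})\ge1/2$, and $\log p$ is $C$-Lipschitz on that ball, so $p\ge c$ on $B_1$.

Choose $R=C\log n$ so that the ball $B=B_R$ satisfies

$$P\big[(1+|x|)^{4k+4}\,\mathbf 1_{B^c}\big]\le n^{-20}.\tag{8}$$

Let $\chi$ be a smooth cutoff that equals $1$ on $B$, is supported in $B_{R+1}$, and has derivatives bounded independently of $n$. "With high probability" means with probability at least $1-Cn^{-10}$. Such events always include the event that every $x_i$ lies in $B$.

**The networks.** Let $\psi_{w,b}(x)$ be $\sigma(w\cdot x-b)$ minus its Taylor polynomial of degree $k-1$ at $x=0$. Then $|\psi_{w,b}|\le|x|^k$ and $|\nabla\psi_{w,b}|\le k|x|^{k-1}$. Write $f=\tilde q+\sum_ja_j\psi_{w_j,b_j}$, and let $M(f)$ be $N(f)$ plus the $\ell^1$ norm of the coefficients of $\tilde q$. Since all norms on polynomials of degree at most $k$ are equivalent,

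$$\begin{gathered}|f(x)|+|\nabla f(x)|\le CM(f)(1+|x|)^k,\\ M(f)\le C\big(\|\mathbf 1_{B_1}f\|_2+N(f)\big)\le C\big(\|f\|+N(f)\big).\end{gathered}\tag{9}$$

We use the same notation for scalar networks.

**Empirical processes.** Let $\mathcal R(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}|n^{-1}\sum_i\omega_iF(x_i)|$, where the $\omega_i$ are independent random signs. Suppose that $|F|\le b$ and $\|F\|\le v$ on $\mathcal F$. Talagrand's inequality and symmetrization [5] give, with probability at least $1-e^{-u}$,

$$\sup_{F\in\mathcal F}|(P_n-P)F|\le C\Big(\mathcal R(\mathcal F)+v\sqrt{u/n}+bu/n\Big).\tag{10}$$

We also use the contraction principle [17]: composing each $F(x_i)$ with an $A$-Lipschitz map that vanishes at zero multiplies $\mathcal R$ by at most $2A$. The map may depend on the $i$th observation.

**Lemma B.1.** *With high probability, every network $f$ satisfies*

$$\|f-s\|\lesssim\|f-s\|_n+\frac{1+N(f)}{\sqrt n},\qquad\|f-s\|_n\lesssim\|f-s\|+\frac{1+N(f)}{\sqrt n}.$$

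*Proof.* Call the following functions atoms: the monomials of degree at most $k$, the functions $\psi_{w,b}$, and the coordinates of $s$, each multiplied by $\mathbf 1_B$. On $B$, their sup norms and Lipschitz constants are at most some $\Lambda\lesssim1$. For $|b|>R$, the atom $\psi_{w,b}$ equals $\psi_{w,\pm R}$ on $B$. Hence the atoms have a $1/n$-net of size $n^C$ in the sup norm. Let $\mathcal F$ be their absolutely convex hull.

Fix a level $u=2^jn^{-1/2}\le\Lambda$ with $j\ge0$. Each $g\in\mathcal F$ is the mean of a random signed atom. By Hoeffding's inequality, some average of $\lesssim u^{-2}$ signed atoms is within $u/8$ of $g$ on a $1/n$-grid of $B$. Round these atoms to the net. The result $g'$ is within $u/4$ of $g$ everywhere, and it belongs to a fixed set of log-cardinality $\lesssim u^{-2}$.

Apply the multiplicative Chernoff bounds to the sets $\{|g'|>3u/4\}$ and take a union bound. With high probability, for all $g\in\mathcal F$ and all levels $u$,

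$$P(|g|>u)\le2P_n(|g|>u/2)+\frac{\Lambda'}{nu^2},\qquad\Lambda'\lesssim1,$$

and the same holds with $P$ and $P_n$ exchanged. Multiplying by $u^2$ and summing over the levels gives $\|g\|^2\lesssim\|g\|_n^2+1/n$ and $\|g\|_n^2\lesssim\|g\|^2+1/n$.

Each coordinate of $\mathbf 1_B(f-s)/(1+M(f))$ belongs to $\mathcal F$. By (8) and (9), $\|\mathbf 1_{B^c}(f-s)\|\le Cn^{-10}(1+M(f))$. This proves both claims with $M(f)$ in place of $N(f)$. Finally, substitute $M(f)\le C(\|f-s\|+1+N(f))$ and absorb the term $\lesssim\|f-s\|/\sqrt n$. ∎

Let $\mathcal G(A,A')$ be the set of scalar networks with $\|g\|\le A$ and $N(g)\le A'$.

**Lemma B.2.** *Let $D$ be the identity ($\ell=0$) or a first partial derivative ($\ell=1$). Let $\mathcal F=\{\mathbf 1_BDg:g\in\mathcal G(A,A')\}$. Then*

$$\mathcal R(\mathcal F)\lesssim\frac{Ah^{-d/2}+A'h^{k+1/2}}{h^\ell\sqrt n},\qquad\sup_{F\in\mathcal F}\|F\|\lesssim\frac{A+A'h^{k+1/2}}{h^\ell}.$$

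*Proof.* Let $K$ be a smooth radial kernel supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,k$. Put $r=h/R$ and $K_r=r^{-d}K(\cdot/r)$. We split $g$ into $K_r*g$ and $g-K_r*g$.

*The smooth part.* If $x\in B$ and $|x-y|\le r$, then $p(x)\le Cp(y)$, because $|s|\le CR$ on $B_{R+1}$. Set

$$Z(y)=\frac1n\sum_i\omega_i\mathbf 1_B(x_i)\,DK_r(x_i-y).$$

The Rademacher sum of the smooth part is $\int gZ$. Its absolute value is at most $A(\int Z^2/p)^{1/2}$, and

$$\mathbb E\int\frac{Z^2}p=\frac1n\iint\mathbf 1_B(x)\,|DK_r(x-y)|^2\,\frac{p(x)}{p(y)}\,dx\,dy\lesssim\frac1{nh^{d+2\ell}}.$$

Cauchy–Schwarz and the same comparison of densities give

$$\|\mathbf 1_BD(K_r*g)\|\le C\|DK_r\|_1\|g\|\lesssim h^{-\ell}A.$$

*The remainder.* The kernel reproduces polynomials of degree at most $k$. Hence

$$g-K_r*g=\sum_ja_j\,r^k\phi\Big(\frac{w_j\cdot x-b_j}r\Big),\qquad\phi=\sigma-\sigma*K^{(1)},$$

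where $K^{(1)}$ is the one-dimensional marginal of $K$. Both $\phi$ and $\phi'$ are right-continuous, have bounded variation, and vanish outside $[-1,1]$. Each is therefore a signed mixture of indicators of intervals $[z,1]\subseteq[-1,1]$. It follows that $D(g-K_r*g)$ is a signed mixture of indicators of slabs $S$ of width at most $2r$, with total weight at most $CA'r^{k-\ell}$.

Since $p\le C$, we have $P(S\cap B)\lesssim r$. This gives the norm bound.

Each set $S\cap B$ lies in one of $n^C$ fixed slabs of width $4r$. As $r\ge1/n$, Bernstein's inequality gives $\mathbb E\sup_SP_n(S\cap B)\lesssim r$. Slabs cut out at most $n^C$ subsets of the sample. Massart's finite class lemma, applied conditionally on the sample, now gives $\mathcal R(\{\mathbf 1_{S\cap B}\})\lesssim\sqrt{r/n}$. This proves the bound on $\mathcal R(\mathcal F)$. ∎

We next introduce the fields that affect the sampler. Let $\mathcal U$ be the set of $C^1$ functions $U$ supported in $B_{R+1}$ that satisfy $|U|+|\nabla U|+|\Delta U|\le1$, with the Laplacian taken in distributions. Put $g_U=e^{h^2\Delta}\nabla U$. Then

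$$|g_U|\le1,\qquad|g_U-\nabla U|\le Ch,\qquad|\nabla g_U|\lesssim1,\qquad\|U\|_{H^2}\lesssim1.\tag{11}$$

The first bound is immediate, and the last follows from Plancherel's theorem. The other two follow from the heat kernel estimate $\|\nabla^je^{t\Delta}F\|_\infty\le Ct^{-j/2}\|F\|_\infty$ and the identities

$$g_U-\nabla U=\int_0^{h^2}\nabla e^{t\Delta}\Delta U\,dt,\qquad\nabla g_U=\nabla^2e^{\Delta}U-\int_{h^2}^1\nabla^2e^{t\Delta}\Delta U\,dt.$$

Define $S_ng=P_n(\operatorname{div}g+s\cdot g)$. By integration by parts, $S_ng$ has mean zero for each fixed network $g$ and each fixed $g_U$. Moreover,

$$J(f)=\tfrac12\|f-s\|_n^2+S_nf+\lambda N(f)+\text{const}.\tag{12}$$

**Lemma B.3.** *With high probability, for all networks $g$ and all $U\in\mathcal U$,*

$$|S_ng|\lesssim\varepsilon_0\|g\|+\lambda_0N(g),\qquad|S_ng_U|\lesssim h\varepsilon_0.$$

*Proof.* By homogeneity, assume that $\|g\|\le1/\varepsilon_0$ and $N(g)\le1/\lambda_0$. Then $M(g)\le Cn$ by (7) and (9). Consider the class of functions $\mathbf 1_B(\operatorname{div}g+s\cdot g)$. Their means are $O(n^{-19})$ by (8), and their sup norms are $\lesssim n$. Lemma B.2 and contraction show that this class has $\mathcal R\lesssim1$ and $L^2(P)$ radius $\lesssim\sqrt n$. Inequality (10), with $u=10\log n$, gives $|S_ng|\lesssim1$.

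For the second claim, fix $x$. The map

$$U\mapsto\mathbf 1_B(x)\,(\operatorname{div}g_U+s\cdot g_U)(x)$$

is a linear functional on $H^2(\mathbb R^d)$. Its norm is $\lesssim h^{-d/2}$, because the heat kernel at time $h^2$ has $L^2$ norm $Ch^{-d/2}$. The centered average of $n$ independent such vectors in a Hilbert space has expected norm $\lesssim(nh^d)^{-1/2}=h\varepsilon_0$. McDiarmid's inequality gives the same bound with high probability. For $U\in\mathcal U$, the mean is $\lesssim n^{-20}$ and $\|U\|_{H^2}\lesssim1$, by (8) and (11). ∎

**Lemma B.4.** *Let $g$ be a Schwartz vector field with Fourier transform $\mathscr Fg$, and put*

$$\Gamma=\sup_{|w|=1}\int_{\mathbb R}|\mathscr Fg(tw)|\,|t|^{d+k}\,dt.$$

*On $B_\rho$, the field $g$ is a uniform limit of networks with $N\le C\sqrt\rho\,\|g\|_{H^{k+(d+1)/2}}$. For $\rho=R$, some network $\tilde g$ over $\mathcal D$ obeys this norm bound and satisfies $|\tilde g-g|+|\nabla\tilde g-\nabla g|\lesssim\Gamma n^{-3}$ on $B$.*

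*Proof.* Fourier inversion in polar coordinates gives $g(x)=\int_{S^{d-1}}G_w(w\cdot x)\,dw$, where

$$G_w(b)=\frac1{2(2\pi)^d}\int_{\mathbb R}\mathscr Fg(tw)\,|t|^{d-1}e^{itb}\,dt$$

is real. Taylor's formula at $-\rho$ shows that, on $B_\rho$,

$$g(x)=q(x)+\frac1{k!}\int_{S^{d-1}}\int_{-\rho}^\rho G_w^{(k+1)}(b)\,\sigma(w\cdot x-b)\,db\,dw,$$

where $q$ has degree at most $k$. By Cauchy–Schwarz and Plancherel, the total weight is at most

$$C\sqrt\rho\,\Big(\iint|\mathscr Fg(tw)|^2|t|^{2d+2k}\,dt\,dw\Big)^{1/2}\le C\sqrt\rho\,\|g\|_{H^{k+(d+1)/2}}.$$

Moving the weight to finer and finer finite grids proves the first claim.

For the second claim, move each $(w,b)$ by at most $2n^{-3}$ to a finite subset of $\mathcal D$, and note that $|G_w^{(k+1)}|\le C\Gamma$. At any $x\in B$, each neuron and its gradient change by $\lesssim n^{-3}$, with one exception. For $k=1$, the gradient may change by a constant when $|w\cdot x-b|\le2(R+1)n^{-3}$. Those pairs $(w,b)$ have measure $\lesssim n^{-3}$. ∎

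## C Proofs for Section 3.3

### C.1 Proof of Score Prediction

Choose a deterministic network $f_0$ over $\mathcal D$ with $\|f_0-s\|^2+\lambda N(f_0)\le\varepsilon^2$. We work on the events of Lemmas B.1 and B.3. By (7), $N(f_0)\le\varepsilon^2/\lambda_0\le\sqrt n\,\varepsilon$. Hence $\|f_0-s\|_n\lesssim\varepsilon$.

Let $f$ be any network with $J(f)\le J(f_0)+\tau$. By (12), Lemma B.3 and then Lemma B.1,

$$\begin{aligned}\tfrac12\|f-s\|_n^2+\lambda N(f)&\lesssim\varepsilon^2+\varepsilon_0\|f-s\|+\lambda_0N(f)\\&\lesssim\varepsilon^2+\varepsilon\|f-s\|_n+\lambda_0N(f).\end{aligned}$$

The last step uses $\varepsilon_0/\sqrt n\le\lambda_0$. The implied factor does not depend on $\beta$. Choose $\kappa$ so that $(\log n)^\kappa$ is at least twice this factor. The last term can then be absorbed on the left, and we obtain $\|f-s\|_n^2+\lambda N(f)\lesssim\varepsilon^2$. Lemma B.1, (7) and (9) now give

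$$\|f-s\|+\|f-s\|_n\lesssim\varepsilon,\qquad N(f)\lesssim\varepsilon^2/\lambda_0,\qquad1+M(f)\lesssim\sqrt n\,\varepsilon.\tag{13}$$

In particular, $J$ is bounded below on this sublevel set, and hence everywhere. Every $\tau$-optimal network belongs to the sublevel set. This proves part 1 of Theorem 3.3. ∎

### C.2 The Score Error in a Weaker Norm

Write $e=\hat s-s$, and let $\delta$ denote the right side of (5).

**Lemma C.1.** *With high probability, every $\tau$-optimal network satisfies (13) and*

$$\sup_{U\in\mathcal U}|\langle e,\nabla U\rangle|\lesssim\delta.$$

*Proof.* We use the decomposition

$$\langle e,\nabla U\rangle=\langle e,\nabla U-g_U\rangle-S_ng_U+P_n(\hat s\cdot g_U+\operatorname{div}g_U)-(P_n-P)(e\cdot g_U).$$

The first two terms are $\lesssim h\varepsilon$ in absolute value, by (11), (13) and Lemma B.3.

*The third term.* The field $g_U$ is a Schwartz function, with $\mathscr Fg_U(\zeta)=i\zeta\,e^{-h^2|\zeta|^2}\mathscr FU(\zeta)$. Therefore

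$$\|g_U\|_{H^{k+(d+1)/2}}\le Ch^{-(d+2k-1)/2}\|U\|_{H^2},\qquad\Gamma\le C\|\nabla U\|_1\,h^{-(d+k+1)}\lesssim n.$$

Lemma B.4 gives a network $\tilde g$ over $\mathcal D$ with $N(\tilde g)\lesssim h^{-(d+2k-1)/2}$. On $B$, its values and derivatives differ from those of $g_U$ by $\lesssim n^{-2}$. Apply (4) to $\tilde g$. Since $\|\tilde g\|_n+\|\hat s\|_n\lesssim1$, we get

$$|P_n(\hat s\cdot g_U+\operatorname{div}g_U)|\lesssim\lambda h^{-(d+2k-1)/2}+h\varepsilon_0+n^{-2}\lesssim\delta.$$

*The fourth term.* We treat one coordinate at a time. By (13), a coordinate of $e$ has the form $g+e^\circ$, where $e^\circ$ is the corresponding coordinate of $f_0-s$ and $g\in\mathcal G(A,A')$. Here $A\lesssim\varepsilon$ and $A'\lesssim\varepsilon^2/\lambda_0$ are deterministic.

Partition $B$ into $\lesssim h^{-d}$ cells of diameter at most $h$. Fix a function $v$ that equals $1$ or $-1$ on each cell and vanishes outside $B$. Let $[z]$ denote the projection of $z$ onto $[-1,1]$. The class

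$$\{v\,[g+e^\circ]:g\in\mathcal G(A,A')\}$$

is bounded by $1$ and has $L^2(P)$ radius $\lesssim\varepsilon$. Subtract the fixed function $v\,[e^\circ]$, and apply contraction and Lemma B.2. This gives

$$\mathcal R\lesssim n^{-1/2}\big(\varepsilon h^{-d/2}+\varepsilon^2\lambda_0^{-1}h^{k+1/2}\big)\le2h\varepsilon^2.$$

Use (10) with $u$ equal to the number of cells plus $10\log n$, so that $\sqrt{u/n}\lesssim h\varepsilon_0$. A union bound over $v$ gives, with high probability,

$$\sup_{v,g}\big|(P_n-P)\big(v\,[g+e^\circ]\big)\big|\lesssim\varepsilon^2.$$

By convexity, the bound extends to all cellwise constant $v$ with $|v|\le1$ that vanish outside $B$.

Since $|z-[z]|\le z^2$, removing the projection costs at most $\|e\|^2+\|e\|_n^2\lesssim\varepsilon^2$. By (11), each coordinate of $g_U$ differs on $B$ from such a $v$ by $\lesssim h$. Replacing $v$ by this coordinate costs

$$\lesssim h(\|e\|+\|e\|_n)+P(\mathbf 1_{B^c}|e|)\lesssim h\varepsilon.$$

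Hence $|(P_n-P)(e\cdot g_U)|\lesssim h\varepsilon+\varepsilon^2$. ∎

### C.3 Proof of Convergence Result

Let $\mathcal E$ be the event of Lemma C.1. Its complement contributes at most $1/n\le\varepsilon^2$ to (5). Fix data in $\mathcal E$. Let

$$dX_t=s(X_t)\,dt+\sqrt2\,dW_t,$$

where $X_0$ has the law of $x^0$. Write $\mu_t$ for the law of $X_t$ and $Q_t$ for the semigroup, which is reversible with respect to $P$. The symbol $\mathbf E$ denotes expectation with the data fixed.

It suffices to test against $F\in C_c^\infty$ with $|F|\le1$. Put $v_t=\nabla Q_{T-t}F$. For a Lipschitz drift, the Bismut–Elworthy–Li gradient estimate [8] and the semigroup property give

$$\|v_t\|_\infty\le C\big(1+(T-t)^{-1/2}\big).\tag{14}$$

**Step 1: expansion to second order.** The continuous interpolation of (1) has drift $\hat s(X_{t^-})$, where $t^-=\eta\lfloor t/\eta\rfloor$. Given the starting point, both its path law and that of $X$ are equivalent to the law of $X_0+\sqrt2W$. For the interpolation, this holds because the drift is frozen on each step. For $X$, it holds because $s$ has linear growth.

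By Girsanov's theorem, $\hat\nu F=\mathbf E[F(X_T)Z]$, where $Z=e^{H-V/2}$ satisfies $\mathbf EZ=1$ and

$$H=\frac1{\sqrt2}\int_0^T\big(e(X_t)+r_t\big)\cdot dW_t,\qquad V=\frac12\int_0^T|e(X_t)+r_t|^2\,dt.$$

Here $r_t=\hat s(X_{t^-})-\hat s(X_t)$. The integrands have polynomial growth, so $\mathbf EV<\infty$ and $\mathbf EH=0$. The variable $Z-1-\log Z$ is nonnegative and has mean $\mathbf EV/2$. Therefore

$$\mathbf E|Z-1-H|\le\mathbf E(Z-1-\log Z)+\mathbf EV/2=\mathbf EV.$$

Itô's formula gives $F(X_T)=Q_TF(X_0)+\sqrt2\int_0^Tv_t(X_t)\cdot dW_t$. Put $\Theta=\mathbf E\int_0^T|r_t|^2dt$. The Itô isometry then yields

$$\Big|\hat\nu F-\mu_TF-\int_0^T\mu_t(e\cdot v_t)\,dt\Big|\le\int_0^T\mu_t|e|^2\,dt+\Theta+\sqrt\Theta.\tag{15}$$

By (9) and (13),

$$|r_t|\lesssim\sqrt n\,(1+|X_t|+|X_{t^-}|)^k\,|X_t-X_{t^-}|.$$

In case (a), the process $X$ is stationary after averaging over the data. In case (b), its law is at most $C$ times the stationary law, because $p\ge c$ on $B_1$. Under the stationary law, $|X_t-X_{t^-}|$ has fourth moment at most $C\eta^2$. Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\mathcal E}\Theta]\lesssim n\eta\le1/n$. By (7), the last two terms of (15) contribute $\lesssim h\varepsilon$.

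**Step 2: the linear term at equilibrium.** Let $u=\int_0^TQ_tF\,dt$, so that $\int_0^TP(e\cdot v_t)\,dt=\langle e,\nabla u\rangle$. By (14), $|u|+|\nabla u|\le CT$. The backward equation gives

$$\Delta u=Q_TF-F-s\cdot\nabla u.$$

Hence $\chi u=\Lambda U$ for some $U\in\mathcal U$ and some $\Lambda\lesssim1$. The gradients of $u$ and $\chi u$ agree on $B$. Lemma C.1 and (8) give

$$\sup_F\Big|\int_0^TP(e\cdot v_t)\,dt\Big|\lesssim\delta.$$

It remains to show that each of the following quantities, multiplied by $\mathbf 1_{\mathcal E}$, has expectation $\lesssim\delta$:

$$I_1=\int_0^T\mu_t|e|^2\,dt,\qquad I_2=\mathrm{TV}(\mu_T,P),\qquad I_3=\sup_F\int_0^T|(\mu_t-P)(e\cdot v_t)|\,dt.$$

**Step 3: initialization (a).** Here $\mu_t=P_nQ_t$. For a sample of size $n$, define

$$\Xi=\sup_f\frac{\|f-s\|_n^2}{\|f-s\|^2+(1+N(f))^2/n}.$$

Lemma B.1 gives $\Xi\lesssim1$ with high probability. By (9), we always have $\Xi\le Cn\,P_n(1+|x|)^{2k}$. Cauchy–Schwarz on the exceptional event then gives $\mathbb E\,\Xi\lesssim1$.

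Run independent copies of the diffusion from $x_1,\dots,x_n$ for time $t$. Their endpoints are again an independent sample from $P$. Given the data, the empirical measure of the endpoints has mean $\mu_t$. Let $\Xi_t$ be the value of $\Xi$ on the endpoints. On $\mathcal E$, (13) gives $\mu_t|e|^2\lesssim\varepsilon^2\,\mathbf E\,\Xi_t$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mu_t|e|^2\big]\lesssim\varepsilon^2\quad\text{for every }t.\tag{16}$$

This bounds $I_1$.

For $t>0$, identify $\mu_t$ with its density, and set

$$D_t=\int\frac{(\mu_t-p)^2}{\mu_t+p}\le2.$$

This is an $f$-divergence, so it is nonincreasing in $t$. Conjugation by $\sqrt p$ turns the generator $\Delta+s\cdot\nabla$ into $\Delta-(|s|^2/4+\operatorname{div}s/2)$. The potential in parentheses is at least $-dL/2$. By the Feynman–Kac formula, the transition density satisfies

$$q_t(x,y)\le\sqrt{p(y)/p(x)}\;e^{dLt/2}\,(4\pi t)^{-d/2}\,e^{-|x-y|^2/(4t)}.$$

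Since $\mu_t(y)=n^{-1}\sum_iq_t(x_i,y)$ has mean $p(y)$,

$$\mathbb E\big(\mu_t(y)-p(y)\big)^2\le\frac1n\int p(x)\,q_t(x,y)^2\,dx\le\frac{p(y)\,e^{dLt}}{n\,(8\pi t)^{d/2}}.$$

Take $t=h^2$, divide by $p(y)$ and integrate over $B$. The complement of $B$ contributes at most $2P(B^c)$ to $\mathbb ED_t$. By monotonicity,

$$\mathbb ED_t\lesssim(nh^d)^{-1}=(h\varepsilon_0)^2\quad\text{for all }t\ge h^2.$$

As $I_2\le\sqrt{D_T}$, we obtain $\mathbb EI_2\lesssim h\varepsilon$. Finally, Cauchy–Schwarz gives

$$|(\mu_t-P)(e\cdot v_t)|\le\|v_t\|_\infty\,\big((\mu_t+P)|e|^2\big)^{1/2}\,D_t^{1/2}.$$

Split the time integral at $h^2$ and use (13), (14) and (16). This gives

$$\mathbb E[\mathbf 1_{\mathcal E}I_3]\lesssim\varepsilon\,(h^2+h\varepsilon_0)\lesssim h\varepsilon.$$

**Step 4: initialization (b).** The density $\varrho_t=d\mu_t/dP=Q_t\varrho_0$ is at most $C$, so $I_1\lesssim\varepsilon^2$. The Poincaré inequality gives a spectral gap of at least $1/L$ [1]. By the spectral theorem,

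$$\|\varrho_t-1\|\le Ce^{-t/L},\qquad\|\nabla Q_tF\|\le e^{-t/(2L)}\quad(t\ge1).$$

Thus $I_2\le Ce^{-T/L}$. For $t\le T/2$, bound the integrand of $I_3$ by $C\|e\|\,\|v_t\|$. For $t\ge T/2$, bound it by $\|e\|\,\|\varrho_t-1\|\,\|v_t\|_\infty$. This gives $I_3\lesssim e^{-T/(4L)}$. Since $T=(\log n)^2$, both $I_2$ and $I_3$ are $\lesssim1/n$.

This completes the proof of Theorem 3.3. ∎

### C.4 Proof of Theorem 3.4

With the stated choices, $\varepsilon_0=h^{\alpha-1}$ and $\lambda\lesssim h^{\alpha+k+(d-1)/2}$. We will show that $\varepsilon^2\lesssim h^{2\alpha-2}$. Since $\alpha\ge k+1$, this implies the hypothesis $\varepsilon^2\le h^{2k-1}$ for large $n$. Since $\alpha\ge2$, all three terms in (5) are then $\lesssim h^\alpha$, which gives the upper bounds. Note that (8), (9) and Lemma B.4 do not use the hypothesis on $\varepsilon$.

**Hölder scores.** The field $\chi s$ has Hölder norm $\lesssim1$, and its support has volume $\lesssim1$. Its $L^2$ modulus of smoothness therefore places it in the Besov space $B^{\alpha-1}_{2,\infty}$ with norm $\lesssim1$ [10, Chapter 4]. In particular,

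$$\int_{|\zeta|>t}|\mathscr F(\chi s)(\zeta)|^2\,d\zeta\lesssim t^{-2(\alpha-1)}\qquad(t\ge1).$$

Multiply $\mathscr F(\chi s)$ by a smooth even cutoff with values in $[0,1]$ that equals $1$ on $B_{1/h}$ and vanishes outside $B_{2/h}$. This defines a Schwartz field $g$. Summing over dyadic annuli, and using $\alpha\le k+(d+3)/2$, we obtain

$$\|g-\chi s\|_2\lesssim h^{\alpha-1},\qquad\|g\|_{H^{k+(d+1)/2}}\lesssim h^{\alpha-k-(d+3)/2},\qquad\Gamma\lesssim h^{-(d+k+1)}\le n.$$

The network $\tilde g$ of Lemma B.4 thus satisfies $\lambda N(\tilde g)\lesssim h^{2\alpha-2}$ and $\|\mathbf 1_B(\tilde g-s)\|\lesssim h^{\alpha-1}$. By (9), $M(\tilde g)\lesssim n$, so (8) gives $\|\mathbf 1_{B^c}(\tilde g-s)\|\lesssim n^{-9}$. Hence $\varepsilon^2\lesssim h^{2\alpha-2}$.

**Barron scores.** Take a ReLU network with $N\lesssim1$ that is within $1/n$ of $s$ on $B$. Neurons with $|b_j|>R$ are affine on $B$, so we absorb them into $q$. Move the other neurons to nearby points of $\mathcal D$. The resulting network $f$ has $M(f)\lesssim1$ and $\|f-s\|\lesssim1/n$, by (8) and (9). Hence $\varepsilon^2\lesssim\varepsilon_0^2+\lambda\lesssim h^{d+3}=h^{2\alpha-2}$.

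**Lower bounds.** We use the classical hypercube construction. Let $\varphi$ be the standard Gaussian density. Let $\Psi\in C_c^\infty(B_1)$ be nonzero with integral zero. Choose $m\ge ch^{-d}$ disjoint balls of radius $h$ in $B_1$, with centers $z_j$. For $\theta\in\{0,1\}^m$ and a small constant $c_0$, put

$$p_\theta(x)=\varphi(x)+c_0h^\alpha\sum_j\theta_j\,\Psi\Big(\frac{x-z_j}h\Big),\qquad F_\theta=\log(p_\theta/\varphi).$$

The function $F_\theta$ is supported in $B_1$ and satisfies $|\nabla^lF_\theta|\le C_lc_0h^{\alpha-l}$ for every integer $l\ge0$. By interpolation, the Hölder and Sobolev norms of $\nabla F_\theta$ of order $\alpha-1$ are at most $Cc_0$.

The score of $p_\theta$ is $-x+\nabla F_\theta$. Thus $p_\theta\in\mathcal P_\alpha(L)$ for $L\ge L_0$. When $\alpha=(d+5)/2$, the first claim of Lemma B.4 also gives $p_\theta\in\mathcal B(L)$. These densities are $1/2$-strongly log-concave, so they satisfy the Poincaré condition in (b) as well.

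Changing one coordinate of $\theta$ alters the density and the score only on the corresponding ball. It has three effects:

* The squared Hellinger distance between the two densities is at most $Cc_0^2h^{2\alpha+d}=Cc_0^2/n$.
* Their $L^1$ distance is at least $ch^{\alpha+d}$.
* The squared $L^2(B_1,dx)$ distance between their scores is at least $ch^{2\alpha-2+d}$.

For small $c_0$, the $n$-sample laws of neighboring hypotheses have total variation distance at most $1/2$. Assouad's lemma [28] then shows that every estimator of $\theta$ has expected Hamming error at least $m/4$, for some $\theta$. Its Hamming error is therefore at least $m/8$ with probability at least $1/8$.

Given an estimator of $P$ or of $s$, select the nearest member of the family, in total variation or in $L^2(B_1,dx)$ respectively. By the triangle inequality, a Hamming error of $m/8$ forces an estimation error of at least $ch^\alpha$ or $ch^{\alpha-1}$, respectively. Since $p_\theta\ge c$ on $B_1$, the latter bound also holds in $L^2(p_\theta)$. ∎

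## D Proof for Section 4

**The smoothed density.** The points $y_i$ are independent with density $p_h=p*\mathcal N(0,h^2I)$. Its score $s_h$ satisfies

$$\nabla s_h(y)=h^{-4}\operatorname{Cov}(x_1\mid y_1=y)-h^{-2}I.$$

The negative log-density of this conditional law has Hessian between $(h^{-2}-L)I$ and $(h^{-2}+L)I$. By the Cramér–Rao and Brascamp–Lieb inequalities, its covariance lies between $(h^{-2}+L)^{-1}I$ and $(h^{-2}-L)^{-1}I$. Hence $s_h$ is $2L$-Lipschitz for large $n$. Also, for large $n$,

$$\mathbb E\,e^{|y_1|/(2L)}\le\sqrt2\;\mathbb E\,e^{h|\xi_1|/(2L)}\le2.$$

So $p_h$ satisfies Assumption 3.1 with constant $2L$. In case (b), its Poincaré constant is at most $L+h^2\le2L$. Finally, $\Delta p=p\,(\operatorname{div}s+|s|^2)$, so the heat equation gives

$$\|p_h-p\|_1\le\tfrac{h^2}2\,\|\Delta p\|_1\le Ch^2.\tag{17}$$

**The noise term.** We apply Appendices B and C to the density $p_h$ and the sample $y_1,\dots,y_n$. The objective (6) has the form (12), with

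$$S_ng=\frac1n\sum_iz_i\cdot g(y_i),\qquad z_i=s_h(y_i)+\xi_i/h.$$

Tweedie's formula gives $\mathbb E[z_i\mid y_i]=0$. We check that Lemma B.3 holds for this $S_n$. Restrict each summand to the event $\{y_i\in B,\ |\xi_i|\le R\}$, on which $|z_i|\lesssim1/h$. With high probability, this changes no summand.

For the first claim, let $\|g\|\le1/\varepsilon_0$ and $N(g)\le1/\lambda_0$. The restricted summands are $\lesssim\sqrt n\,h^{-3/2}\le n$. Their means are $\lesssim n^{-8}$, by (8) and the Gaussian tail bound. By contraction, their Rademacher complexity and $L^2$ radius are $\lesssim1/h$ times the bounds of Lemma B.2 for $\ell=0$. These are exactly the bounds for $\ell=1$. Inequality (10) therefore gives $|S_ng|\lesssim1$, as before.

For the second claim, each restricted summand defines a functional $U\mapsto z_i\cdot g_U(y_i)$ on $H^2(\mathbb R^d)$. Its norm is

$$\lesssim\frac1h\Big(\int\frac{|\zeta|^2\,e^{-2h^2|\zeta|^2}}{(1+|\zeta|^2)^2}\,d\zeta\Big)^{1/2}\lesssim h^{-d/2},$$

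where the last step uses $d\ge2$. For $U\in\mathcal U$, its mean is again $\lesssim n^{-8}$. The Hilbert space argument in Lemma B.3 gives $|S_ng_U|\lesssim h\varepsilon_0$.

**Completing the proof.** The argument of Lemma 3.2 now gives

$$|\langle e,g\rangle_n+S_ng|\le\lambda N(g)+\sqrt{2\tau}\,\|g\|_n,\qquad e=\hat s-s_h.$$

The third term in the proof of Lemma C.1 becomes $\langle e,g_U\rangle_n+S_ng_U$. Replacing $g_U$ by $\tilde g$ in this term costs $\lesssim n^{-2}/h\le h\varepsilon_0$. Apart from this step, Appendices C.1–C.3 use the objective only through (12) and Lemma B.3.

The approximation bound of Appendix C.4, applied to $p_h$ with $\alpha=2$, gives $\varepsilon\lesssim h$. Hence $\mathbb E\,\mathrm{TV}(\hat\nu,p_h)\lesssim h^2$. Together with (17), this proves Theorem 4.1. ∎
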